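# Finite-Time Iterated-Logarithm Concentration from One Explicit Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Balsubramani's finite-time law of the iterated logarithm. A one-line convexity estimate produces a supermartingale in closed form, and Ville's inequality turns it into the concentration bound. The proof uses no mixture of exponential supermartingales and no division of time into epochs. Reversing the estimate proves the matching anti-concentration bound in a stronger form. We also correct the numerical value of the initial-time constant.

## 1. Introduction

Sequential procedures often need a bound on a martingale that holds at all times at once. The law of the iterated logarithm (LIL) says how fast such a bound must eventually grow, but gives no guarantee at any finite time.

The basic example is the Rademacher random walk $M_t=\sigma_1+\dots+\sigma_t$, where $M_0=0$ and the $\sigma_i$ are independent uniform signs.

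**Theorem 1** (Khinchin [7]). *Almost surely, $\limsup_{t\to\infty}|M_t|/\sqrt{t\log\log t}=\sqrt2$.*

The main theorem of Balsubramani [1] is a finite-time form of the upper half of this law. Throughout, we write

$$0<\delta<1,\qquad L=\log\frac4\delta>1,\qquad \lambda_0=\frac1{e^2\big(1+\sqrt{1/3}\big)}.$$

A bound with $|M_t|$ in a denominator is read as $+\infty$ when $M_t=0$.

**Theorem 2** ([1, Theorem 2]). *Let $M_t$ be the Rademacher random walk. There is an absolute constant $C$ such that, for every $\delta$, with probability at least $1-\delta$ all $t\ge CL$ satisfy*

$$|M_t|\le\lambda_0t \tag{1}$$

*and*

$$|M_t|\le\sqrt{3t\left(2\log\log\frac{5t}{2|M_t|}+\log\frac2\delta\right)}. \tag{2}$$

*One may take $C=272$. On the same event, (2) holds for all $t\ge144L$.*

When $|M_t|\ge1$, the iterated logarithm in (2) is at most $\log\log(5t/2)$, which gives the explicit form also stated in [1].

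The value $C=173$ printed in [1] is a numerical slip. The more precise Theorem 6 of that paper starts at time $2L/\lambda_0^2\approx271.7L$, and we show in Section 5.2 that (1) fails for every $C\le271$. Thus $272$ is the best integer.

Our purpose is to prove Theorem 2 simply. The process $Y_t=\exp(M_t^2/(3t))$ has mean at most $e$ and upward drift $O(1/t)$. Dividing it by a squared logarithm of $t$ makes the drift summable, and that squared logarithm becomes the term $2\log\log$ in (2).

### 1.1. Optimality of Theorem 2

The same idea gives the converse in [1].

**Theorem 3** (cf. [1, Theorem 3]). *Let $C_1=(420/11)^2$ and $C_2=164$. Suppose that the integer $T>C_2\log(2/\delta)$ satisfies $4/\log((T-1)/3)\le\delta\le1/C_1$. The probability that*

$$|M_t|\le\frac{2t}{3e^2}\quad\text{and}\quad |M_t|\le\sqrt{\frac{2t}3\left(\log\log\frac{2t/3}{|M_t|+2\sqrt{t/3}}+\log\frac1{C_1\delta}\right)} \tag{3}$$

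*hold for all $t\in[C_2\log(2/\delta),T)$ is at most $4/75$.*

The bound given for this probability in [1] is $1-\delta$, which exceeds $0.99$ in this range.

### 1.2. Outline

Section 2 states versions for general martingales. Section 3 contains the whole proof of Theorem 2 and compares it with earlier proofs. Section 4 proves Theorem 3. Section 5 proves the martingale versions and treats the constants.

## 2. Uniform Bounds for General Martingales

In this section $M_t$ is a martingale for a filtration $(\mathcal F_t)$, with $M_0=0$ and differences $\xi_t=M_t-M_{t-1}$. Its cumulative conditional variance is $V_t=\sum_{i\le t}\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$.

### 2.1. Hoeffding and Bernstein Forms

For a constant $a>0$ and a nondecreasing process $U_t$, consider the inequalities

$$|M_t|\le ae^{-5/2}U_t\quad\text{and}\quad |M_t|\le\sqrt{3U_t\left(2\log\log\frac{aU_t}{|M_t|}+\log\frac2\delta\right)}. \tag{4}$$

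**Theorem 4** (Hoeffding form). *Suppose $|\xi_t|\le c_t$ for constants $c_t$. Let $U_t=\sum_{i\le t}c_i^2$ and fix $a>0$. With probability at least $1-\delta$, (4) holds whenever $U_t\ge(30/a)^2L$, and $|M_t|\le\lambda_0U_t$ holds whenever $U_t\ge272L$.*

**Theorem 5** (Bernstein form). *Suppose $|\xi_t|\le e^2$, and let $U_t=900L+\frac43V_t$. With probability at least $1-\delta/2$, (4) holds with $a=1$ for all $t\ge0$.*

### 2.2. Discussion

**Remark 1.** Taking $a=3/2$ in Theorem 4 gives the inequalities of [1, Theorem 4] for $U_t\ge400L$. Theorem 5 gives those of [1, Theorem 5] for $V_t\ge9000L$, since then $U_t\le2(e-2)V_t$. For these two extensions our initial times are later than those printed in [1], and we have not optimized them.

**Remark 2.** Finite-time LIL bounds go back to Darling and Robbins [3]. Several later ones [5, 8, 9] have better leading constants than (2). Our concern here is the proof, although Section 5.3 shows that the method also reaches the asymptotic constant $\sqrt2$.

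## 3. Proof of Theorem 2 (Concentration Bound)

Let $M_t$ be the Rademacher walk with its natural filtration. We prove a version of Theorem 2 with a free scale parameter.

**Theorem 6.** *Fix $a>0$ and let $u=(30/a)^2L$. With probability at least $1-\delta/2$, all $t\ge u$ satisfy*

$$|M_t|\le ae^{-5/2}t\quad\text{and}\quad M_t^2\le3t\left(2\log\log\frac{at}{|M_t|}+\log\frac2\delta\right).$$

The only result we quote is the following.

**Theorem 7** (Ville [14]). *If $(Z_t)_{t\ge n}$ is a nonnegative supermartingale and $z>0$, then $P(Z_t\ge z\text{ for some }t\ge n)\le\mathbb E[Z_n]/z$.*

### 3.1. A One-Step Inequality

Let $Y_0=1$ and $Y_t=\exp\big(M_t^2/(3t)\big)$.

**Lemma 8.** *For $t\ge1$ and $\varepsilon=1/(3t)$, we have $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le(1-\varepsilon)Y_{t-1}+\varepsilon e$.*

*Proof.* Put $x=M_{t-1}$ and $w=\log Y_{t-1}\ge0$, so that $\varepsilon x^2=(1-3\varepsilon)w$. By $\cosh y\le e^{y^2/2}$ and convexity of the exponential,

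$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=e^{\varepsilon+\varepsilon x^2}\cosh(2\varepsilon x)\le e^{\varepsilon+(1+2\varepsilon)(1-3\varepsilon)w}\le e^{\varepsilon+(1-\varepsilon)w}\le\varepsilon e+(1-\varepsilon)e^w.\qquad\square$$

By induction, $\mathbb E[Y_t]\le e<\frac{11}4$. Since $Y_{t-1}\ge1$, the lemma also gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}+\frac74\varepsilon$.

### 3.2. Proofs of Theorems 6 and 2

*Proof of Theorem 6.* For $t\ge u$, define

$$r_t=1+\frac16\log\frac tu\ge1,\qquad Z_t=\frac{Y_t}{r_t^2}+\frac7{2r_t}.$$

If $t-1\ge u$, then $r_t-r_{t-1}\ge1/(6t)=\varepsilon/2$, so

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\frac{Y_{t-1}}{r_{t-1}^2}+\frac72\cdot\frac{r_t-r_{t-1}}{r_tr_{t-1}}+\frac7{2r_t}=Z_{t-1}.$$

Thus $Z_t$ is a nonnegative supermartingale, with initial mean at most $\frac{11}4+\frac72=\frac{25}4$. By Ville's inequality, with probability at least $1-\delta/2$ we have $Z_t<25/(2\delta)$ for all $t\ge u$. Writing $r=r_t$, this gives

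$$M_t^2\le3t\left(2\log\frac{5r}2+\log\frac2\delta\right). \tag{5}$$

The bracket equals $\log\frac{25}{2\delta}+2\log r$, which is at most $2L+2(r-1)\le2Le^{r-1}$. Since $a^2t=900Le^{6(r-1)}$ and $e^5<150$, (5) implies

$$\left(\frac{M_t}{at}\right)^2\le\frac{e^{-5(r-1)}}{150}\le e^{-5r}.$$

As $r\ge1$, this proves the first claim. It also says that $5r/2\le\log(at/|M_t|)$, and substituting this in (5) proves the second. $\square$

*Proof of Theorem 2.* Since $e^{-5/2}<\lambda_0$, Theorem 6 with $a=1$ already gives (1) and (2) with $C=900$.

For the stated constants, take $a=5/2$. Then (2) holds for all $t\ge144L$, outside an event of probability at most $\delta/2$. If (1) fails at some $t\ge2L/\lambda_0^2$, then

$$\cosh(\lambda_0M_t)\,e^{-\lambda_0^2t/2}\ge\tfrac12e^{\lambda_0^2t/2}\ge2/\delta.$$

The left side starts at $1$ and is a supermartingale, because $\cosh\lambda_0\le e^{\lambda_0^2/2}$. By Ville's inequality this failure also has probability at most $\delta/2$. Finally, $2/\lambda_0^2=271.68\ldots<272$. $\square$

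The choice $a=(1-\sqrt{1/3})^{-1}$ has $u<161L$, so the same argument gives the more precise [1, Theorem 6] exactly as stated there.

### 3.3. Proof Discussion

The earlier proofs known to us start from infinitely many exponential bounds, each effective at one scale of time, and then combine them. They do so in one of three ways.

- **Continuous mixtures.** Following Robbins and Siegmund [12], the proof in [1] integrates $e^{\lambda M_t-\lambda^2t/2}$ against a specially chosen density in $\lambda$. It needs a preliminary law of large numbers to locate the peak of the integrand, and then a lower bound on the integral.
- **Epochs and discrete mixtures.** The proofs in [3, 5, 6], and Koolen's short note [8], choose a sequence of scales, with an exponent and a share of the error probability for each. They then match each time to a scale and bound the loss from this rounding.
- **An improper mixture.** Koolen, Pérez-Ortiz and Lardy [9] evaluate a mixture of infinite total mass as a special function of $M_t/\sqrt{t+1}$ minus a multiple of $\log(t+1)$. They apply an extension of Ville's inequality, and then estimate and invert the special function.

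The proof above has no such family, so there is nothing to integrate, round or sum over. The one process $Y_t$ serves at every scale, and it is inverted by taking a logarithm. The linear bound (1) comes out as a consequence. The separate $\cosh$ argument, which is that of [1, Theorem 10], serves only to obtain the best $C$.

Two ideas are borrowed. First, the potential $Y_t$ comes from online learning. It descends from NormalHedge [2], and Luo and Schapire [10, Lemma 2] proved an additive $O(1/t)$ one-step bound for its one-sided version, with the same constant $3$, in order to bound regret (see also [11]). Lemma 8 is a mean-reverting form of their estimate, so it controls the initial mean as well as the drift.

Second, setting a logarithmic cumulative drift against a growing threshold is the scheme of [9], which is the closest earlier proof. Absorbing a summable drift into a supermartingale is an older device of Robbins and Siegmund [13]. What we add is that the elementary potential, with the one-line proof of Lemma 8, can replace the mixture and yields the theorem with its exact boundary.

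## 4. Proof of Theorem 3 (Anti-Concentration Bound)

With a larger coefficient in the exponent, the potential drifts upward. Let $W_t=\exp\big(3M_t^2/(4t)\big)$. This exponential and a bound on its one-step growth also appear in [1], where they are used to estimate a mixture. Here we work with $W_t$ itself.

**Lemma 9.** *If $t\ge3$ and $|M_t|\le2t/(3e^2)$, then*

$$W_{t+1}\le2W_t\quad\text{and}\quad\mathbb E[W_{t+1}\mid\mathcal F_t]\ge W_t+\frac3{4(t+1)}.$$

*Proof.* Put $x=M_t$. The first claim follows from

$$\log\frac{W_{t+1}}{W_t}\le\frac{3(2|x|+1)}{4t}\le e^{-2}+\frac14<\log2.$$

For the second, let $y=3x/(2(t+1))$. Since $|y|\le1/2$ and $t\ge3$,

$$\log\cosh y\ge\log\Big(1+\frac{y^2}2\Big)\ge\frac{y^2}{2+y^2}\ge\frac{4y^2}9=\frac{x^2}{(t+1)^2}\ge\frac{3x^2}{4t(t+1)}.$$

Therefore, using $W_t\ge1$,

$$\mathbb E[W_{t+1}\mid\mathcal F_t]=e^{\frac{3(x^2+1)}{4(t+1)}}\cosh y\ge W_t\,e^{\frac3{4(t+1)}}\ge W_t+\frac3{4(t+1)}.\qquad\square$$

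*Proof of Theorem 3.* Let $n=\lceil C_2\log(2/\delta)\rceil$ and $\Lambda=\log((T-1)/3)$. Then $\Lambda\ge4/\delta>5000$, so $n+1\le164\log(\Lambda/2)+2\le e^{\Lambda/2}$.

For $n\le t<T$, let $G_t\in\mathcal F_t$ be the event that (3) holds at all times from $n$ to $t$. The argument of $\log\log$ in (3) is at most $\sqrt{t/3}\le e^{\Lambda/2}$. Hence on $G_t$,

$$W_{t+1}\le2W_t\le2\sqrt{\frac\Lambda{2C_1\delta}}\le\frac{2\Lambda}{\sqrt{8C_1}}\le\frac\Lambda{50}.$$

The events $G_t$ decrease, so the sum $S=\sum_{t=n}^{T-1}\mathbf 1_{G_t}(W_{t+1}-W_t)$ telescopes and is at most $\Lambda/50$. On the other hand, Lemma 9 gives

$$\mathbb E[S]\ge P(G_{T-1})\sum_{t=n}^{T-1}\frac3{4(t+1)}\ge\frac34P(G_{T-1})\log\frac{T+1}{n+1}\ge\frac{3\Lambda}8P(G_{T-1}).$$

Thus $P(G_{T-1})\le4/75$. $\square$

## 5. Further Results: Extensions and Constants

### 5.1. Proofs of Theorems 4 and 5

Let $U_t$ be predictable and nondecreasing, and put $Y_t=\exp(M_t^2/(3U_t))$, with $Y_t=1$ while $U_t=0$. When $U_t>0$, write

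$$x=M_{t-1},\qquad\eta=\frac1{3U_t},\qquad\varepsilon=\eta(U_t-U_{t-1}),\qquad\zeta=\eta\,\xi_t(2x+\xi_t).$$

Then $Y_t=e^{\eta x^2+\zeta}$ and $\eta x^2=(1-3\varepsilon)\log Y_{t-1}$. The proof of Lemma 8 therefore applies whenever

$$\mathbb E[e^\zeta\mid\mathcal F_{t-1}]\le e^{\varepsilon+2\varepsilon\eta x^2}. \tag{6}$$

With $r_t=1+\frac16\log(U_t/u)$ we still have $r_t-r_{t-1}\ge\varepsilon/2$. So, given (6), the proof of Theorem 6 applies with $U_t$ in place of $t$.

*Proof of Theorem 4.* Hoeffding's lemma states that $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2c_t^2/2}$. Taking $\lambda=2\eta x$ and using $\xi_t^2\le c_t^2$ gives (6), and hence (4). Taking $\lambda=\pm\lambda_0$ shows that $\cosh(\lambda_0M_t)e^{-\lambda_0^2U_t/2}$ is a supermartingale, so the linear bound follows as in Section 3.2. Each part fails with probability at most $\delta/2$. $\square$

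*Proof of Theorem 5.* Here $a=1$ and $U_0=u$, so $Z_t$ is defined from time $0$. Let $\tau$ be the first time that $Z_t\ge25/(2\delta)$. The deduction from (5) is pathwise, so (4) holds at all times before $\tau$.

On $\{\tau\ge t\}$ we thus have $|x|\le e^{-5/2}U_t$. As $\eta\le1/2700$, this gives $|\zeta|\le\frac23e^{-1/2}+e^4\eta<\frac12$, and so $e^\zeta\le1+\zeta+\frac35\zeta^2$. Put $v=V_t-V_{t-1}$, so that $\varepsilon=\frac43\eta v$. Using $(2x+\xi_t)^2\le\frac{40}9x^2+10e^4$, we get

$$\mathbb E[e^\zeta\mid\mathcal F_{t-1}]\le1+\eta v(1+6e^4\eta)+\tfrac83\eta^2vx^2\le1+\varepsilon+2\varepsilon\eta x^2.$$

Hence (6) holds on $\{\tau\ge t\}$, and $Z_{t\wedge\tau}$ is a supermartingale. Ville's inequality gives $P(\tau<\infty)\le\delta/2$. $\square$

### 5.2. The Initial Time

We return to the Rademacher walk.

**Proposition 10.** *If $0<C\le271$ and $\delta$ is small enough, then (1) fails at $t=\lceil CL\rceil$ with probability greater than $\delta$.*

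*Proof.* Cramér's theorem [4, Section 2.2] states that, for $0<x<1$,

$$\lim_{t\to\infty}\frac1t\log P(M_t>xt)=-I(x),\qquad I(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$

Since $\lambda_0^{-2}=135.842\ldots$, we have

$$I(\lambda_0)\le\frac{\lambda_0^2}2+\frac{\lambda_0^4}{12(1-\lambda_0^2)}<0.003686<\frac1{271}.$$

As $\delta\to0$, it follows that $P(M_t>\lambda_0t)=\delta^{CI(\lambda_0)+o(1)}$ with $CI(\lambda_0)<1$. $\square$

### 5.3. The Sharp Leading Constant

Fix $p>2$ and $q>1$. Let $Y_t=\exp(M_t^2/(pt))$, $\varepsilon=1/(pt)$ and $K=e^{1/(p-2)}$. With $w=\log Y_{t-1}$, the computation in Lemma 8 gives

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le e^{\varepsilon+(1-(p-2)\varepsilon)w}\le Y_{t-1}+\frac Kt.$$

For $r_t=1+\log t$ we have $1/(tr_t^q)\le\int_{r_{t-1}}^{r_t}s^{-q}\,ds$ when $t\ge2$. So $Y_tr_t^{-q}+Kr_t^{1-q}/(q-1)$ is a nonnegative supermartingale from $t=1$, where it is at most $Kq/(q-1)$. By Ville's inequality, with probability at least $1-\delta$, all $t\ge1$ satisfy

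$$M_t^2\le pt\left(q\log(1+\log t)+\log\frac q{(q-1)\delta}+\frac1{p-2}\right).$$

Letting $t\to\infty$, and then $\delta\downarrow0$, $p\downarrow2$ and $q\downarrow1$, proves the upper half of Theorem 1.
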